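\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\P{\mathbb{P}}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\Div{\operatorname{Div}}

\begin{document}
\title{Dynamic Normal Copula in High Dimensions:\\ the Distance to Max-Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract}~~Liao, Peng, Peng and Zheng (2016) obtained a max-stable limit for the normalized maxima of $n$ independent pairs whose normal copulas have correlations $1-m(i/n)/\log n$. We allow any dimension $d$ and arbitrary correlation matrices. In the worst case, the uniform distance from the law of the normalized maxima to the class of max-stable laws is shown to have the exact order
\[
\min\Big\{\frac{(\log d)^{3/2}}{\log n},\ \Big(\frac{\log d}{\log n}\Big)^{2/3},\ 1\Big\}.
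\]
Hence a max-stable approximation exists for all correlation structures if and only if $d=n^{o(1)}$. The approximating law is explicit. For fixed $d$ we also give a necessary and sufficient condition for convergence, and answer an identifiability question of Engelke, Kabluchko and Schlather (2015).
\end{quote}

\section{Introduction}

Let $X_i=(X_{i1},\dots,X_{id})$, $1\le i\le n$, be independent random vectors with common continuous marginal distribution functions $F_1,\dots,F_d$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\bar\Phi=1-\Phi$. Suppose that $X_i$ has a normal copula, that is, $(\Phi^-(F_j(X_{ij})))_{j\le d}\sim N(0,R_i)$ for a correlation matrix $R_i$. The copula is called dynamic when $R_i$ may change with $i$ and $n$. Our object is the distribution function
\begin{equation}\label{Gn}
G_n(z)=\P\Big(n\big(\max_{1\le i\le n}F_j(X_{ij})-1\big)\le z_j,\ 1\le j\le d\Big).
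\end{equation}

For $d=2$ and a fixed correlation $\rho<1$, the two maxima become independent (Sibuya (1960)). H\"usler and Reiss (1989) found that dependence survives when $(1-\rho)\log n$ has a finite limit; the copula version is due to Frick and Reiss (2013). Theorem 1 of Liao, Peng, Peng and Zheng (2016) treats $\rho_i=1-m(i/n)/\log n$. For a continuous positive $m$ it gives, for $x,y>0$,
\begin{equation}\label{source}
-\log G_n(-x,-y)\to\int_0^1\Big\{x\Phi\Big(\sqrt{m(s)}+\frac{\log(x/y)}{2\sqrt{m(s)}}\Big)+y\Phi\Big(\sqrt{m(s)}+\frac{\log(y/x)}{2\sqrt{m(s)}}\Big)\Big\}ds,
\end{equation}
and it also covers $m\to0$ and $m\to\infty$. In each case the limit is max-stable.

The most general limit theorems that we know for such arrays are those of Engelke, Kabluchko and Schlather (2015). They characterized convergence for $d=2$. For fixed $d\ge3$ they gave a sufficient condition under a nondegeneracy assumption, and left two questions open (their Remarks 3.3 and 3.4). Kabluchko (2011) studied identically distributed Gaussian processes. Rates are available for $d=2$ under regularity conditions on the correlations. Liao and Peng (2014) and Hashorva, Peng and Weng (2016) treated identically distributed pairs. Wang, Liao and Peng (2017) showed that the pointwise error in (\ref{source}) has order $\log\log n/\log n$ for monotone continuous $m$.

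A portfolio may contain many assets, and its correlations need not follow any regular pattern. We therefore ask how close $G_n$ is to a max-stable law when nothing is assumed about $R_1,\dots,R_n$ and $d$ may grow with $n$. We determine the worst-case answer up to absolute constants, for all large $n$ and all $d\ge2$. The rate changes form at $\log d=(\log n)^{2/5}$, and it tends to zero exactly when $\log d=o(\log n)$. Mixtures of H\"usler--Reiss laws, as in (\ref{source}), do not attain it, so a different max-stable law has to be constructed.

The construction and the results are stated in Section 2. Section 3 contains the proofs.

\section{Methodology}

From now on $n,d\ge2$, and $R_1,\dots,R_n$ are arbitrary correlation matrices, possibly singular. Let $\|\cdot\|$ be the supremum norm on $\R^d$, and let $\mathcal M_d$ be the class of all max-stable distribution functions on $\R^d$ with nondegenerate margins. Put
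\[
\tau=\log n,\qquad L=\log d,\qquad \epsilon=L/\tau,\qquad r=r(n,d)=\min\{\epsilon\sqrt L,\ \epsilon^{2/3},\ 1\}.
\]

\subsection{Max-stable approximation of maxima}

Choose an index $i$ uniformly from $\{1,\dots,n\}$, independently of the sample, and set
\[
Y_j=-\log(1-F_j(X_{ij})),\qquad S=\max_{j\le d}Y_j .
\]
Fix a nonincreasing $C^2$ function $\chi_0$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$, and let $\chi(s)=\chi_0(s/L)$. For $0<\delta<1$ put $\alpha=1-\delta$ and $\tau'=\tau-1/\delta$.

Draw a Poisson number, with mean $e^{\tau'}$, of independent copies of $Y$, and keep each copy with probability $\chi(S-\tau')$. Let $M$ be the componentwise maximum of the copies kept, with $M_j=-\infty$ if there are none. For $x\in[0,\infty)^d$ define
\begin{align*}
l_1(x)&=-n\int\chi'(s)e^{\alpha s}\,\E\Big[\max_j(x_je^{Y_j-S})^\alpha;\ S>\tau+s\Big]ds,\\
l_2(x)&=\frac\delta\alpha\,\E\max_j(x_je^{M_j-\tau'})^\alpha,\\
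H_{n,\delta}(-x)&=\exp\{-l_1(x)-l_2(x)\}.
\end{align*}
The sum $l_1+l_2$ has the form $\E\max_j(x_j\Theta_j)^\alpha$ with a bounded nonnegative random vector $\Theta$ and $\E\Theta_j^\alpha>0$. By the spectral representation (Resnick (1987), Chapter 5), $H_{n,\delta}$ belongs to $\mathcal M_d$. It is concentrated on $(-\infty,0]^d$ and has Weibull margins with shape $\alpha$.

\begin{theorem}\label{th1}
There are absolute constants $K,r_0,C>0$ such that, if $r(n,d)\le r_0$ and $\delta=Kr(n,d)$, then for all $R_1,\dots,R_n$
\[
\|G_n-H_{n,\delta}\|\le C\,r(n,d).
\]
\end{theorem}

\begin{remark}
The terms $l_1$ and $l_2$ read the dependence of $Y$ at levels around $\tau$. Their weights are arranged so that the displacement of the level has mean zero, up to a negligible part, and variance of order $\min(L/\delta,\delta^{-2})$. The proof bounds the error by a multiple of $\delta+\epsilon^2\min(L/\delta,\delta^{-2})$, and minimizing over $\delta$ gives the two regimes of $r$. For fixed $d$ the rate is $1/\log n$, uniformly over all arrays.
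\end{remark}

\begin{remark}
A shape parameter that depends on $n$ goes back to the penultimate approximation of Fisher and Tippett (1928). Here it serves the dependence structure, since the margins of $G_n$ are already within $1/n$ of their limit. The term $l_2$ is modelled on logistic mixtures of max-stable laws; see Foug\`eres, Nolan and Rootz\'en (2009).
\end{remark}

\subsection{Optimality}

A distribution function $H$ with margins $H_j$ has an extreme-value copula if
\[
-\log H(z)=l(-\log H_1(z_1),\dots,-\log H_d(z_d))
\]
for a stable tail dependence function $l$. Such an $l$ is nondecreasing and homogeneous of order one. Every $H\in\mathcal M_d$ has this form.

\begin{theorem}\label{th2}
There are absolute constants $c,n_0>0$ with the following property. For all $n\ge n_0$ and $d\ge2$ there is a correlation matrix $R$ such that, when $R_1=\dots=R_n=R$,
\begin{itemize}
\item[i)] $\|G_n-H\|\ge c\,r(n,d)$ for every $H\in\mathcal M_d$;
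\item[ii)] $\|G_n-H\|\ge c\min(\epsilon,1)$ for every $H$ with an extreme-value copula, whatever its margins.
\end{itemize}
\end{theorem}

Theorems \ref{th1} and \ref{th2} together give, for $n\ge n_0$ and $d\ge2$,
\[
\sup_{R_1,\dots,R_n}\ \inf_{H\in\mathcal M_d}\|G_n-H\|\ \asymp\ \min\Big\{\frac{(\log d)^{3/2}}{\log n},\Big(\frac{\log d}{\log n}\Big)^{2/3},1\Big\}.
\]
By part ii), the boundary $d=n^{o(1)}$ cannot be moved by transforming the margins. We do not determine the exact rate for the larger class in ii).

\begin{remark}\label{remshape}
It is essential to perturb the margins. Take, for example, $\log d\sim(\log n)^{3/4}$. Theorem \ref{th1} gives an error $O((\log n)^{-1/6})$. For the matrix in Theorem \ref{th2}, however, all max-stable laws with the limiting margins $e^{z}$, $z\le0$, stay at a distance from $G_n$ that is bounded away from zero. This includes the $d$-variate analogues of (\ref{source}). The claim is verified at the end of the proof of Theorem \ref{th2}.
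\end{remark}

\subsection{Convergence in a fixed dimension}

Let $\mathcal D$ be the cone of symmetric, conditionally negative definite $d\times d$ matrices with zero diagonal, and let $\mathcal D_0$ be its interior in $\R^{d(d-1)/2}$. For $\Lambda\in\mathcal D$ the H\"usler--Reiss tail dependence function is
\[
l_\Lambda(x)=\E\max_jx_j\exp\{W_j-\operatorname{Var}(W_j)/2\},
\]
where $W$ is any centered normal vector with $\operatorname{Var}(W_j-W_k)=4\Lambda_{jk}$. Let $\mu_n$ be the empirical distribution of the matrices $\Lambda_i=(\mathbf 1\mathbf 1^T-R_i)\log n$, $1\le i\le n$.

\begin{theorem}\label{th3}
Fix $d\ge2$.
\begin{itemize}
\item[i)] $G_n$ converges weakly if and only if $\int\exp(-a^T\Lambda a)\,\mu_n(d\Lambda)$ converges for every probability vector $a\in\R^d$. The limit $G$ then satisfies $-\log G(-x)=\lim_n\int l_\Lambda(x)\,\mu_n(d\Lambda)$.
\item[ii)] If $\mu_n$ converges weakly to a probability measure $\mu$ on $\mathcal D$, then $G_n\to G_\mu$, where $-\log G_\mu(-x)=\int l_\Lambda(x)\,\mu(d\Lambda)$.
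\item[iii)] If $d\ge3$, there are mutually singular probability measures $\mu_+$ and $\mu_-$, with compact supports in $\mathcal D_0$, such that $G_{\mu_+}=G_{\mu_-}$. Moreover, $G_n$ may converge although $\mu_n$ does not.
\end{itemize}
\end{theorem}

\begin{remark}
For $d=2$, part i) contains the three limits in Theorem 1 of Liao, Peng, Peng and Zheng (2016). Part ii) was proved by Engelke, Kabluchko and Schlather (2015) when $\mu(\mathcal D_0)=1$, and conjectured in general in their Remark 3.3. Part iii) answers the question in their Remark 3.4 in the negative.
\end{remark}

\section{Proofs}

The letters $c,C$ denote positive absolute constants, and the constants in $O(\cdot)$ and $\asymp$ are absolute. We use the following standard facts about the hazard rate $\lambda=\phi/\bar\Phi$:
\begin{equation}\label{hazard}
\lambda(z)>z,\qquad \lambda'=\lambda(\lambda-z)\in(0,1),\qquad \lambda(z)=z+z^{-1}+O(z^{-3})\quad(z\ge1).
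\end{equation}

\subsection{The upper bound}

In Lemmas \ref{lem1} and \ref{lem2}, $\epsilon$ is smaller than a suitable absolute constant, so $n$ is large and $dn^{-1/4}\le\tau^{-2}$. We consider one vector $Z\sim N(0,R)$ with $R=(\rho_{kl})$ nonsingular, and $Y_j=-\log\bar\Phi(Z_j)$. Fix $x\in(0,1]^d$ with $x_*=\max_jx_j\ge1/d$. Put $a_j=-\log x_j\ge0$ and
\[
T=\max_j(Y_j-a_j),\qquad \Delta=S-T\ge0,\qquad f_g(t)=e^t\,\E[g(\Delta);T>t],\qquad f=f_1 .
\]

Let $\bar\Phi(u_0)=n^{-1/4}$. Let $\Psi$ equal $-\log\bar\Phi$ on $[u_0,\infty)$, continued to the left by its tangent line. Within the two lemmas we redefine $Y_j=\Psi(Z_j)$. This affects only coordinates below $\tau/4$, so $f_g(t)$ is unchanged for $t\ge\tau/2$.

Put $b=\Psi'\circ\Psi^{-1}$ and $\theta=(\log b)'$. For $z>u_0$ and $y=\Psi(z)$ we have $(b^2)'(y)=2\lambda'(z)$, $\theta(y)=\lambda'(z)/\lambda^2(z)$ and $\theta'(y)=\{z(\lambda(z)-z)-1\}/\lambda^2(z)$. Thus $b^2$ is nondecreasing and $2$-Lipschitz, and
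\begin{equation}\label{bfacts}
\begin{gathered}
b^2\ge u_0^2\ge\tau/4,\qquad b^2\le C\tau\ \text{ on }(-\infty,3\tau],\\
0\le\theta\le4/\tau,\qquad |\theta'|\le C/\tau^2\ \text{ on }(\tau/4,\infty).
\end{gathered}
\end{equation}
Finally let $\gamma_{kl}=1-\rho_{kl}$, $\sigma_k=S-Y_k$, and
\[
\Xi_q=\max_{k,l}\{\tau\gamma_{kl}-q(\sigma_k+\sigma_l)\}\ge0,\qquad A=L+\Delta+\Xi_{16}.
\]

\begin{lemma}\label{lem1}
For $t\ge\tau/2$ and $v\ge0$,
\[
f(t)\ge1/d,\qquad \P(\Delta>2L+v\mid T>t)\le e^{-v},\qquad \E(A^2\mid T>t)\le CL^2 .
\]
\end{lemma}

\begin{proof}
The first two claims follow from $\P(T>t)\ge x_*e^{-t}$ and $\P(S>t+2L+v)\le de^{-t-2L-v}$.

Let $t_*=t-\log x_*$. If $T>t$ and $\Xi_{16}>v$, then $S>t_*$, and for some $k,l$ both $Y_k$ and $Y_l$ exceed $t_*-(\tau\gamma_{kl}-v)/16\ge\tau/4$. For $u\ge u_0$,
\[
\P(Z_k>u,Z_l>u)\le\bar\Phi\big(u\sqrt{2/(1+\rho_{kl})}\big)\le\bar\Phi(u)e^{-u^2\gamma_{kl}/4}\le\bar\Phi(u)e^{-\tau\gamma_{kl}/16}.
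\]
Each pair therefore contributes at most $e^{-t_*-v/16}$. Hence $\P(\Xi_{16}>v\mid T>t)\le d^2e^{-v/16}$, and the last claim follows.
\end{proof}

The next lemma is a second-order expansion in the level, valid for every $R$. Its proof combines exponential weights with Gaussian integration by parts, a device familiar from Chernozhukov, Chetverikov and Kato (2013).

\begin{lemma}\label{lem2}
Let $|h|\le\tau/4$, and let $g$ be a $C^1$ function with $|g|\le1$.
\begin{itemize}
\item[i)] $f(t')\le Ce^{C\epsilon|t'-t|}f(t)$ for all $t,t'\ge\tau/2$.
\item[ii)] If $|g'|\le1$, then $|f_g(\tau+h)-f_g(\tau)|\le C\epsilon(1+|h|)e^{C\epsilon|h|}f(\tau)$. If also $g=0$ on $(-\infty,2L+v]$, $v\ge0$, the bound may be multiplied by $e^{-v/2}$.
\item[iii)] There is a finite signed measure $\beta$, not depending on $g$ or $h$, such that if $|g'|\le1/L$ and $g=0$ on $[3L,\infty)$, then
\[
\Big|f_g(\tau+h)-f_g(\tau)-h\int g\,d\beta\Big|\le C\Big(\epsilon+\frac{|h|}\tau+\epsilon^2h^2\Big)e^{C\epsilon|h|}f(\tau).
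\]
\end{itemize}
\end{lemma}

\begin{proof}
{\it Step 1: a vector field.} Regard $T,S,A,\dots$ as functions of the value $y\in\R^d$ of $Y$. Let $p$ be the density of $Y$, and put
\[
d\nu=e^Tp\,dy,\qquad \Div W=\operatorname{div}(e^TpW)/(e^Tp).
\]
Let $J$ be the index attaining $T$. The cells $\{J=j\}$ are polyhedra. On the facet between cells $j$ and $k$, put $d\nu_{jk}=e^Tp\,dT\prod_{l\ne j,k}dy_l$, and let $[W]$ be the boundary value of a field $W$ from cell $j$ minus that from cell $k$. Summing the divergence theorem over the cells gives
\begin{equation}\label{div}
\int\Div W\,d\nu=\sum_{j<k}\int([W]_k-[W]_j)\,d\nu_{jk}.
\end{equation}
The fields to which we apply this are locally Lipschitz on each closed cell. They, their divergences and their jumps are integrable, so no term arises at infinity.

Write $b_k=b(y_k)$, and let $V_k$ be the field with components $c_{kl}=\rho_{kl}b_l/b_k$, $l\le d$. Apply the identity $\E[Z_kF(Z)]=\sum_l\rho_{kl}\E\,\partial_lF(Z)$ to $F=\varphi(Y)/\Psi'(Z_k)$, where $\varphi$ is a test function. Using $\lambda'=\lambda(\lambda-z)$ we get
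\[
\operatorname{div}(pV_k)=(\kappa_k-1)p,\qquad \kappa_k=\{1-Z_k/\lambda(u_0)\}1\{Z_k<u_0\}.
\]
Define
\[
w_k=\frac{e^{y_k}}{\sum_le^{y_l}},\qquad V=\sum_kw_kV_k,\qquad \eta_l=\sum_kw_k(c_{kl}-1),\qquad\bar\eta=\sum_lw_l\eta_l,
\]
and $D=V\cdot\nabla$, so that $Dy_l=1+\eta_l$. Since $\sum_kV_k\cdot\nabla w_k=-\bar\eta$, we have
\begin{equation}\label{DivV}
\Div V=B+\kappa,\qquad B=\eta_J-\bar\eta,\qquad \kappa=\sum_kw_k\kappa_k .
\end{equation}

All the following bounds are on $\{T\ge\tau/2\}$. The linear continuation of $\Psi$ gives $e^{y_k}\kappa_k\le n^{1/4}$, whence $0\le\kappa\le dn^{-1/4}\le\tau^{-2}$. As $w_k\le e^{-\sigma_k}$, splitting the sum at $\sigma_k=2L$ gives $\sum_kw_k\sigma_k^2\le CL^2$. By (\ref{bfacts}),
\[
|c_{kl}-1|\le\gamma_{kl}+8|y_k-y_l|/\tau\le C(A+\sigma_k+\sigma_l)/\tau .
\]
Since $\sigma_J+a_J=\Delta$, it follows that
\begin{equation}\label{first}
|\eta_l|\le C(A+\sigma_l)/\tau,\qquad |\eta_J|+|\bar\eta|+|B|+|D\Delta|\le CA/\tau .
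\end{equation}

Suppose in addition that $S\le3\tau$, so that $|c_{kl}|\le C$. We have
\[
Dw_k=w_k(\eta_k-\bar\eta),\qquad Dc_{kl}=c_{kl}\{\theta(y_l)(1+\eta_l)-\theta(y_k)(1+\eta_k)\}.
\]
Here $|\theta(y_l)-\theta(y_k)|\le C(\sigma_k+\sigma_l)/\tau^2$ by (\ref{bfacts}); note that $y_k\le\tau/4$ forces $\sigma_k\ge\tau/4$. Hence $|Dc_{kl}|\le C(A+\sigma_k+\sigma_l)/\tau^2$. Inside each cell the product rule now gives
\begin{equation}\label{second}
|DB|\le CA^2/\tau^2 .
\end{equation}

{\it Step 2: parts i) and ii).} For $t,t+h\ge\tau/2$ let $\varphi(s)=e^{-(s-t)_+}-e^{-(s-t-h)_+}$. Then
\[
\int\varphi'(T)g(\Delta)\,d\nu=f_g(t+h)-f_g(t),\qquad \varphi=-\varphi'-\iota_h,
\]
where $\iota_h=1_{(-\infty,t+h]}-1_{(-\infty,t]}$. The field $\varphi(T)g(\Delta)V$ is continuous, so (\ref{div}) and (\ref{DivV}) yield
\begin{equation}\label{ibp}
f_g(t+h)-f_g(t)=-\int\{\varphi'g\,\eta_J+\varphi g'D\Delta+\varphi g(B+\kappa)\}\,d\nu .
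\end{equation}
If $0\le h\le1$, then $|\varphi(s)|+|\varphi'(s)|\le Ce^{t-s}1\{s>t\}$. So (\ref{first}) and Lemma \ref{lem1} give $|f(t+h)-f(t)|\le C\epsilon f(t)$. Iteration proves i).

Now take $t=\tau$ and $|h|\le\tau/4$, and write $F_h=e^{C\epsilon|h|}f(\tau)$. By Lemma \ref{lem1},
\begin{equation}\label{slab}
\int_{s<T\le s+1}A^q\,d\nu\le CL^qf(s)\qquad(s\ge\tau/2,\ q=0,1,2).
\end{equation}
Lemma \ref{lem1}, (\ref{slab}) and i) imply
\[
\int|\varphi'|A\,d\nu\le CLF_h,\qquad \int|\varphi|A\,d\nu\le CL(1+|h|)F_h .
\]
By the Cauchy--Schwarz inequality, restricting these integrals to $\{\Delta>2L+v\}$ gains a factor $e^{-v/2}$. Thus (\ref{ibp}) proves ii). For $g$ as in iii), the same bounds and $\varphi=-\varphi'-\iota_h$ give
\begin{equation}\label{half}
f_g(\tau+h)-f_g(\tau)=\int\iota_h(T)g(\Delta)B\,d\nu+O\big((\epsilon+|h|/\tau)F_h\big).
\end{equation}

{\it Step 3: the facets.} Let $|t-\tau|\le\tau/3$ and $U=\{t\le T\le t+1,\ \Delta\le3L\}$. We claim that
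\begin{equation}\label{ties}
\sum_{j<k}\int_U(\eta_j-\eta_k)^2\,d\nu_{jk}\le C\epsilon^2f(t).
\end{equation}

Put $A'=L+\Xi_{32}\le A$ and $X=V-\{b_J/b(T)\}V_J$. Let $\vartheta(T,\Delta)\in[0,1]$ be a $C$-Lipschitz function which equals $1$ on $U$ and vanishes unless $t-1<T<t+2$ and $\Delta<3L+1$. On its support $1\le b_J/b(T)\le1+8\Delta/\tau$ and $\Div V_J=0$. The derivative of $b_J/b(T)$ along $V_J$ is $O(1/\tau)$. Consequently
\[
|X_l|\le C(A+\sigma_l)/\tau,\qquad|\Div X|\le CA/\tau .
\]
A pair $k,l$ attaining $\Xi_{32}$ satisfies $16(\sigma_k+\sigma_l)\le\Xi_{16}$. So the derivatives of $T$, $\Delta$ and $A'$ along $X$ are almost everywhere $O(A/\tau)$, and $|\Div(\vartheta A'X)|\le CA^2/\tau$. On the facet between cells $j$ and $k$,
\[
[X]_k-[X]_j=\gamma_{jk}(b_j+b_k)/b(T)\ge2\gamma_{jk}.
\]
Therefore (\ref{div}), (\ref{slab}) and i) give
\begin{equation}\label{ties1}
\sum_{j<k}\int_UA'\gamma_{jk}\,d\nu_{jk}\le CL^2f(t)/\tau .
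\end{equation}

On the part of this facet in $U$ we have $\sigma_j,\sigma_k,a_j,a_k\le3L$, and hence $\sum_lw_l(\gamma_{jl}+\gamma_{kl})\le CA'/\tau$. Since $\sqrt\gamma$ is a metric, $|\rho_{jl}-\rho_{kl}|\le\sqrt{\gamma_{jk}}(\sqrt{\gamma_{jl}}+\sqrt{\gamma_{kl}})$. Also $y_j-y_k=a_j-a_k$ and $\eta_j-\eta_k=\sum_lw_l(b_j\rho_{jl}-b_k\rho_{kl})/b_l$. It follows that
\[
(\eta_j-\eta_k)^2\le CA'\gamma_{jk}/\tau+C(a_j-a_k)^2/\tau^2 .
\]
Inequality (\ref{ties1}) handles the first term. It also handles the second for all pairs with $(a_j-a_k)^2\le K_1L\tau\gamma_{jk}$, where $K_1$ is a large absolute constant.

Consider any other pair whose facet meets $U$, labelled so that $a_j<a_k$. Fix $T=s\in[t,t+1]$. Let $u_j=\Psi^{-1}(s+a_j)$, define $u_k$ likewise, and write $\rho=\rho_{jk}$. The density of $(Y_j,Y_k)$ at $(s+a_j,s+a_k)$ is
\[
\frac{e^{-s-a_j}}{b_k\sqrt{1-\rho^2}}\,\phi\Big(\frac{u_k-\rho u_j}{\sqrt{1-\rho^2}}\Big)\le\frac{e^{-s}\zeta\phi(\zeta)}{a_k-a_j},\qquad\zeta=\frac{a_k-a_j}{b_k\sqrt{1-\rho^2}},
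\]
because $u_k-\rho u_j\ge u_k-u_j\ge(a_k-a_j)/b_k$. As $\zeta^2\ge cK_1L$, we get $(a_k-a_j)^2\nu_{jk}(U)\le CLd^{-3}$. Together these pairs contribute at most $CL/(d\tau^2)\le C\epsilon^2f(t)$. This proves (\ref{ties}).

{\it Step 4: part iii).} Take $t=\tau$ in the definition of $\iota_h$, and define $\beta$ by $\int g\,d\beta=\int\iota_1(T)g(\Delta)B\,d\nu$. Let $\psi$ be the compactly supported function with $\psi'=\iota_h-h\iota_1$. Its support has length at most $1+|h|$, and $|\psi|+|\psi'|\le C(1+|h|)$. Applying (\ref{div}) to $\psi(T)g(\Delta)BV$ gives
\begin{align*}
\int\psi'gB\,d\nu={}&-\int\big\{\psi'gB\eta_J+\psi g'B\,D\Delta+\psi g(DB+B^2+B\kappa)\big\}d\nu\\
&-\sum_{j<k}\int\psi g\,(\eta_j-\eta_k)^2\,d\nu_{jk}.
\end{align*}
By (\ref{first}), (\ref{second}), (\ref{slab}), (\ref{ties}) and i), the right side is $O(\epsilon^2(1+|h|)^2F_h)$. Combining this with (\ref{half}) proves iii).
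\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
For fixed $x>0$, both $G_n(-x)$ and $H_{n,\delta}(-x)$ are continuous in $(R_1,\dots,R_n)$. This follows from bounded convergence, since $S$ and $T$ have no atoms. We may therefore assume that all $R_i$ are nonsingular.

We return to the vector $Y$ of Section 2.1. The bounds in Lemma \ref{lem2}, and the tail bound for $\Delta$ in Lemma \ref{lem1}, remain true after averaging over $i$. If $r<1$, then $r\ge\epsilon\sqrt{\log2}$. So we can choose $K\ge1$ so large that $1/\delta\le\tau/4$ and $C\epsilon\le\delta/2$ for the constant in the exponents of Lemma \ref{lem2}. Then choose $r_0$ so small that the lemmas apply, $\delta\le1/8$ and $3L\le\tau/4$.

Every ray in $(0,\infty)^d$ contains a point $x$ with $f(\tau)=n\P(T>\tau)=1$. At this point $1/d\le x_*\le1$. Fix such an $x$. We first show that
\begin{equation}\label{shell}
l_1(x)+l_2(x)=1+O(r).
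\end{equation}

Put $\chi_y=\chi(y+\cdot)$ and $g_y=-\chi'(y+\cdot)$. The substitution $s=y+\Delta$ gives
\begin{equation}\label{l1}
l_1(x)=\int_{-\infty}^\infty e^{-\delta y}f_{g_y}(\tau+y)\,dy .
\end{equation}
The integrand is at most $Ce^{\alpha y}n\P(S>\tau+2L)\le Ce^{\alpha y}$, so the range $y<-\tau/4$ contributes $O(\epsilon)$. For $y<0$ the function $g_y$ vanishes on $(-\infty,2L+|y|]$, and so $f_{g_y}(\tau)\le Ce^{-|y|}$. By Lemma \ref{lem2} ii), the part of (\ref{l1}) over $y<0$ equals
\begin{equation}\label{negative}
\int_{-\infty}^0f_{g_y}(\tau)\,dy+O(\delta)=f_{1-\chi}(\tau)+O(\delta).
\end{equation}

By the definition of $M$,
\[
l_2(x)=\delta\int_{-\infty}^\infty e^{\alpha y}(1-e^{-k(y)})\,dy,\qquad k(y)=e^{\tau'}\E[\chi(S-\tau');T>\tau'+y].
\]
The range $y<0$ contributes $O(\delta)$. For $y>0$, Lemma \ref{lem2} i) gives $k(y)\le Ce^{-y+\delta y/2}$, so replacing $1-e^{-k}$ by $k$ costs $O(\delta)$.

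On $\{T>\tau'+y\}$, the numbers $\chi(S-\tau')$ and $\chi_y(\Delta)$ differ by at most $C(T-\tau'-y)/L$, and both vanish if $y\ge3L$. Moreover $\E(T-t)_+\le Ce^{-t}f(t)$ for $t\ge\tau/2$, by Lemma \ref{lem2} i). Replacing the first number by the second thus costs $O(\delta)$, and
\begin{equation}\label{l2}
l_2(x)=\delta\int_0^\infty e^{-\delta y}f_{\chi_y}(\tau+y-1/\delta)\,dy+O(\delta).
\end{equation}

The integrands in (\ref{l1}) and (\ref{l2}) vanish for $y\ge3L$. For $0<y<3L$ apply Lemma \ref{lem2} iii) to $cLg_y$ with $h=y$, and to $c\chi_y$ with $h=y-1/\delta$. The main terms simplify through the identities
\begin{align*}
\int_0^\infty e^{-\delta y}(g_y+\delta\chi_y)\,dy&=\big[-e^{-\delta y}\chi_y\big]_0^\infty=\chi,\\
\int_0^\infty e^{-\delta y}\{yg_y+(\delta y-1)\chi_y\}\,dy&=\big[-ye^{-\delta y}\chi_y\big]_0^\infty=0 .
\end{align*}
The terms of order zero add up to $f_\chi(\tau)$, and the terms containing $\beta$ cancel. With $s_*=\min(L,1/\delta)$, the remainders add up to at most
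\[
C\frac{s_*}L\Big(\epsilon+\frac{s_*}\tau+\epsilon^2s_*^2\Big)+C\delta s_*\Big(\epsilon+\frac1{\delta\tau}+\frac{\epsilon^2}{\delta^2}\Big)\le C\Big(\epsilon+\frac{\epsilon^2s_*}\delta\Big)\le Cr .
\]
Adding (\ref{negative}) proves (\ref{shell}).

Since $l_1+l_2$ is homogeneous of order $1-\delta$, (\ref{shell}) gives $|H_{n,\delta}(-tx)-e^{-t}|\le Cr$ for all $t>0$, provided $r_0$ is small.

Next let $\epsilon\le t\le1/\epsilon$. Then $G_n(-tx)=\prod_i(1-\pi_i)$, where the exceedance probabilities satisfy $\pi_i\le dt/n\le\epsilon$. By Lemma \ref{lem2} ii),
\[
\sum_i\pi_i=tf(\tau-\log t)=t\{1+O(\epsilon(1+|\log t|))\}.
\]
Hence $|G_n(-tx)-e^{-t}|\le C\epsilon$ in this range, and by monotonicity for all $t>0$. This proves the bound on $(-\infty,0)^d$. It extends to $\R^d$ because both laws have continuous distribution functions and are concentrated on $(-\infty,0]^d$.
\end{proof}

\subsection{The lower bound}

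We use many independent equicorrelated blocks. In one block we construct a statistic which is nonnegative on average, has a small mean, and is very sensitive to the level.

Let $w$ be large and $\bar\epsilon=w^2/\tau$ small, both in terms of absolute constants. Define $z_0>0$ by $n\phi(z_0)=2z_0$. From here on $b=1/(2z_0)$ and $\varsigma=(1+b^2w^2)^{1/2}$. A {\it block} consists of variables
\[
Z_j=(\xi_0+bw\xi_j)/\varsigma,\qquad j\ge1,
\]
where $\xi_0,\xi_1,\dots$ are independent standard normal. Given $\eta\in(0,1/2]$, put
\[
t_1=n\bar\Phi\big((z_0+bw^2)/\varsigma\big),\qquad t_2=n\bar\Phi\big((z_0+b(2w^2-\eta))/\varsigma\big).
\]
By (\ref{hazard}), $e^{-2w^2}\le t_2\le t_1\le2$. The thresholds $u_1,u_2$ at {\it level} $\sigma\ge0$ are defined by $n\bar\Phi(u_i)=e^{-\sigma}t_i$. On the scale of (\ref{Gn}) they are $-e^{-\sigma}t_i$.

Let $m_i=\lceil1/\bar\Phi(iw)\rceil$ for $i=1,2$. A {\it group} consists of three disjoint lists of coordinates of a block. The first two have length $m_1$ and threshold $u_1$. The third has length $m_2$ and threshold $u_2$. In each list, of length $m$ say, choose independently an initial segment whose length is uniform on $\{0,\dots,m-1\}$. Let $I_k$ indicate an exceedance in list $k$, and let $O_k$ indicate that its initial segment has none. Put
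\[
Q=O_1O_2I_3-I_1I_2O_3,\qquad I=\max(I_1,I_2,I_3),
\]
so that $|Q|\le I$. Take $m_0=\lceil w^2\rceil$ disjoint groups, choose an ordered pair $k\ne k'$ of them uniformly, and set
\[
W=(1-1/m_0)Q^{(k)}Q^{(k')}+I^{(k)}/m_0 .
\]
A bar over $Q$ or $W$ denotes the average over all these random choices. For every value of the coordinates,
\begin{equation}\label{positive}
\overline W\ge\Big(m_0^{-1}\sum_k\overline{Q^{(k)}}\Big)^2\ge0 .
\end{equation}
Write $\Gamma(\sigma)=n\E W$ and $\Gamma_1(\sigma)=n\E I_1$ for the scaled means at level $\sigma$.

\begin{lemma}\label{lem3}
We have $\Gamma_1(0)\asymp1$ and $e\Gamma_1(1)\ge(1+c\bar\epsilon)\Gamma_1(0)$. Moreover, there are absolute constants $\eta_0,c_0>0$ such that, if
\begin{equation}\label{range}
1/w\le\eta\le\eta_0,\qquad 0\le s\le w^2,\qquad\bar\epsilon s\le c_0\eta,
\end{equation}
then $e^\sigma n\E I\le C$ at all levels $\sigma\le s$, and
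\[
0\le\Gamma(0)\le C\eta^2,\qquad e^s\Gamma(s)-\Gamma(0)\ge c\,\bar\epsilon\,\eta s .
\]
\end{lemma}

\begin{proof}
Define $z=z(\sigma)$ and $a=a(\sigma)$ by $\varsigma u_1=z+bw^2$ and $\varsigma u_2=z+b(2w^2-a)$, and let $\theta=bz$. Then $z(0)=z_0$ and $a(0)=\eta$. Since $du_i/d\sigma=1/\lambda(u_i)$, (\ref{hazard}) gives, for $\sigma\le w^2$,
\begin{equation}\label{flow}
zz'=\frac{\varsigma z}{\lambda(u_1)}=1+O(\bar\epsilon),\qquad \frac12\le\theta\le\frac34,\qquad\theta'=O(1/\tau).
\end{equation}
As long as $a\le1$, we also have
\[
a'=\frac\varsigma b\,\frac{\lambda(u_2)-\lambda(u_1)}{\lambda(u_1)\lambda(u_2)}\asymp\frac{w^2-a}\tau\asymp\bar\epsilon .
\]
Under (\ref{range}) with $c_0$ small, it follows that $\eta\le a\le2\eta$ for $\sigma\le s$. The factor $P(\sigma)=e^\sigma nb\phi(z)$ satisfies $P(0)=1$ and $P'/P=1-zz'=O(\bar\epsilon)$, so $P\asymp1$ there.

Given $\xi_0=z+by$, the coordinates are independent. They exceed $u_1$ and $u_2$ with probabilities
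\[
q_1=\bar\Phi(w-y/w),\qquad q_2=\bar\Phi(2w-(y+a)/w).
\]
Let $p_i=1-(1-q_i)^{m_i}$ and $o_i=p_i/(m_iq_i)$. By the geometric sum, $o_i$ is the conditional probability that a random initial segment has no exceedance. The conditional means of $Q$ and $I$ are therefore
\[
g(y,a)=o_1^2p_2-p_1^2o_2,\qquad g_0(y,a)=1-(1-p_1)^2(1-p_2).
\]
Thus $e^\sigma\Gamma(\sigma)=P(\sigma)\mathcal J(a,\theta)$, where
\[
\mathcal J(a,\theta)=\int\{(1-1/m_0)g^2+g_0/m_0\}\,e^{-\theta y-b^2y^2/2}\,dy .
\]

For $0\le a\le1$, Taylor's formula and (\ref{hazard}) give
\begin{equation}\label{mq}
\log(m_1q_1)=y+O\Big(\frac{1+y^2}{w^2}\Big),\qquad \log(m_2q_2)=2(y+a)+O\Big(\frac{1+y^2}{w^2}\Big).
\end{equation}
Concavity of $\log\bar\Phi$ gives $g_0\le C\min(1,e^y)$, which proves the bound on $\E I$. Both terms of $g$ are at most $g_0$, and their ratio is $m_2q_2/(m_1q_1)^2$. So (\ref{mq}) implies
\begin{equation}\label{gsmall}
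|g(y,a)|\le C\{a+(1+y^2)/w^2\}\min(1,e^y).
\end{equation}

As $p_2$ is concave and increasing in $q_2$, the derivatives of $\log p_2$ and $-\log o_2$ with respect to $\log q_2$ lie in $[0,1]$. Also $0\le\partial_a\log q_2\le C(1+|y|)$. For $|y|\le1$ we have $\partial_a\log q_2\ge1$ and $m_iq_i\asymp1$. Hence
\[
c\,1\{|y|\le1\}\le\partial_ag\le C(1+|y|)\min(1,e^y).
\]
In particular $g(y,a)\ge g(y,0)+ca1\{|y|\le1\}$. Use (\ref{gsmall}), also at $a=0$, and note that $g_0$ increases with $a$. For $1/w\le a\le1$ we obtain
\[
\partial_a\mathcal J\ge ca-Cw^{-2}\ge ca/2,\qquad \mathcal J+|\partial_\theta\mathcal J|\le Ca^2 .
\]
So $\Gamma(0)\le C\eta^2$, and the derivative of $e^\sigma\Gamma(\sigma)$ on $[0,s]$ is at least $c\bar\epsilon\eta-C\bar\epsilon\eta^2$. Taking $\eta_0$ small proves the claims on $\Gamma$.

Finally, $e^\sigma\Gamma_1(\sigma)=P(\sigma)\int p_1e^{-\theta y-b^2y^2/2}dy$. The integral is of order one, and its derivative in $\sigma$ is $O(1/\tau)=O(\bar\epsilon/w^2)$. Since $\lambda(u_1)>u_1$,
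\[
\frac{P'}P\ge1-\frac{\varsigma^2z}{z+bw^2}=\frac{bw^2(1-\theta)}{z+bw^2}\ge c\bar\epsilon .
\]
This proves the claims on $\Gamma_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Put $\omega=\|G_n-H\|+1/n$. Both asserted bounds are at least $c/\tau$, so it suffices to prove them for $\omega$. We may assume that $\omega$ is below a small absolute constant.

Write $V_G(x)=-\log G_n(-x)$, $V_H(x)=-\log H(-x)$ and $\psi_j(t)=-\log H_j(-t)$. We allow $x_j=-\infty$, which leaves coordinate $j$ unconstrained. The vector equal to $t$ on a set $B$ and to $-\infty$ elsewhere is denoted by $t_B$. Then
\begin{equation}\label{close}
V_H(x)=l(\psi_1(x_1),\dots,\psi_d(x_d)),\qquad V_H(x)=V_G(x)+O(\omega)\ \text{ if }V_G(x)\le C .
\end{equation}

{\it Step 1: reductions.} Both classes of laws $H$ are closed under taking margins. So an example in one dimension gives the same lower bound in all higher dimensions.

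Let $d=2$, and choose $\rho$ with $(1-\rho)/(1+\rho)=1/\tau$. The maximum of the two normal scores has density $2\phi(u)\Phi(u/\sqrt\tau)$. With $u(p)=\Phi^-(1-p)$, it follows that for $t=1,2$
\[
V_G(t,t)=2t\int_0^1\Phi\big(u(tv/n)/\sqrt\tau\big)\,dv+O(1/n).
\]
For $1/2\le v\le1$ we have $u(v/n)-u(2v/n)\ge c/\sqrt\tau$ and $u(v/n)\le2\sqrt\tau$. Hence $2V_G(1,1)-V_G(2,2)\ge c/\tau$. On the other hand, $\psi_j(t)=t+O(\omega)$ for $t=1,2$, so homogeneity gives $2V_H(1,1)-V_H(2,2)=O(\omega)$. Thus $\omega\ge c/\tau$, which proves i) and ii) for bounded $d$.

It now suffices to treat $d_0\le d\le n^{\epsilon_1}$, with $d_0$ large and $\epsilon_1$ small. Larger $d$ are covered by the example in dimension $\lfloor n^{\epsilon_1}\rfloor$. Put $w^2=L/7$ and $N_0=\lceil e^{3w^2}\rceil$. Let $R$ describe $3N_0$ independent blocks with $N_0$ coordinates each, the remaining coordinates being independent. A set with at most one coordinate from each block is called a transversal.

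{\it Step 2: part ii).} Let $t=t_1$, and write $\psi_j(t/e)=\varrho_j\psi_j(t)$ with $\varrho_j\in[0,1]$. Let $\varrho$ be the minimum, over the blocks, of the largest $\varrho_j$ in the block. Some block contains a set $B_1$ of $m_1$ coordinates with $\varrho_j\le\varrho$. There is also a transversal $B_2$ of $\lceil1/t\rceil$ coordinates with $\varrho_j\ge\varrho$. Monotonicity and homogeneity of $l$ give
\[
\frac{V_H((t/e)_{B_1})}{V_H(t_{B_1})}\le\varrho\le\frac{V_H((t/e)_{B_2})}{V_H(t_{B_2})}.
\]
By (\ref{close}) and Lemma \ref{lem3}, the left side is at least $(1+c\bar\epsilon)/e-C\omega$. By independence, the right side is $1/e+O(\omega)$. So $\omega\ge c\bar\epsilon$, which is ii).

{\it Step 3: the margins of a max-stable $H$.} Now let $H\in\mathcal M_d$. Its margins are generalized extreme value laws, and $-H_j^-(e^{-v})=v+O(\omega)$ for $v=1,2,4$. The ratio of the two successive differences of these quantiles equals $2^{-\gamma}$, where $\gamma$ is the extreme value index. Hence $\gamma=-1+O(\omega)$, that is,
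\[
\psi_j(t)=c_j(t-e_j)_+^{\alpha_j},\qquad\alpha_j=1+O(\omega),
\]
for some $c_j>0$ and $e_j\in\R$.

Let $B$ be a transversal of size $N_0$, and let $v>0$. If $e_j\ge v$ on $B$, then $V_H(v_B)=0$, so $N_0v\le V_G(v_B)\le C\omega$. If $e_j\le-v$ on $B$, then
\[
\tfrac12\le V_H((1/N_0)_B)\le\Big(1+\frac1{N_0v}\Big)^{1+C\omega}V_H(0_B),\qquad V_H(0_B)\le2\omega,
\]
and again $N_0v\le C\omega$. So in at least $N_0$ blocks all coordinates satisfy $|e_j|\le C\omega/N_0$.

Let $N\ge3$ be an integer, and suppose that $s=\log N$ and $\eta$ satisfy (\ref{range}). Divide the range of the $\alpha_j$ into at most $Cs$ intervals of length $\omega/s$. We have $N_0\ge CsN$ and $N_0\ge Cs\,m_0(2m_1+m_2)$. Apply the pigeonhole principle first within the blocks just found, and then between them. This yields $N$ blocks, each containing $m_0$ disjoint groups, and a number $\bar\alpha=1+O(\omega)$, such that $|\alpha_j-\bar\alpha|\le\omega/s$ on all these groups.

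Let $x$ constrain only these coordinates, with values $t_1$ or $t_2$. Since $t_2/N\ge1/N_0$, we have $\psi_j(x_j/N)=N^{-\bar\alpha}(1+O(\omega))\psi_j(x_j)$ uniformly in $j$. Therefore
\begin{equation}\label{scaling}
V_H(x/N)=N^{-\bar\alpha}(1+O(\omega))V_H(x).
\end{equation}

{\it Step 4: one block against $N$ blocks.} Call $E(x)=\{z:z_j>-x_j\text{ for some }j\}$ an exceedance set. Unions of exceedance sets are exceedance sets. The exponent measure $\Pi$ of $H$ satisfies $\Pi(E(x))=V_H(x)$; see Resnick (1987), Chapter 5. For each selected block, consider the law of $(n(F_j(X_{1j})-1))_j$ with all coordinates outside that block replaced by $-\infty$. Let $\Pi_0$ be $n$ times the sum of these $N$ laws. By independence of the blocks, $V_G(x)=\Pi_0(E(x))+O(1/n)$ whenever $x$ constrains only selected blocks and $\Pi_0(E(x))\le C$.

Let $F$, with $|F|\le1$, be a function of the indicators of at most twelve such sets, vanishing outside their union. By inclusion and exclusion, $F$ is a linear combination of indicators of unions of these sets, with bounded coefficients. So (\ref{close}) gives
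\begin{equation}\label{transfer}
\int F\,d\Pi=\int F\,d\Pi_0+O(\omega),
\end{equation}
provided the union of all the sets has $\Pi_0$-measure at most $C$.

Make the random choices defining $W$ independently in the $N$ blocks. Given these choices, the statistic $W_k$ of block $k$ is a fixed function of twelve indicators: three lists and three initial segments in each of two groups. At level $0$, (\ref{transfer}) and Lemma \ref{lem3} give $\int\overline W_k\,d\Pi=\Gamma(0)+O(\omega)$. From now on we work at level $s$. Applying (\ref{scaling}) to each term of the linear combination, we get
\begin{equation}\label{single}
\int\overline W_k\,d\Pi=N^{-\bar\alpha}\{\Gamma(0)+O(\omega)\}.
\end{equation}

Let $W^*$ be the same function of twelve indicators, with each exceedance set replaced by the union of the corresponding sets over the $N$ blocks. Say that a block is hit if one of its twelve indicators equals one. By Lemma \ref{lem3}, the set where some block is hit has $\Pi_0$-measure at most $C$. Hence
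\begin{equation}\label{union}
\int\overline{W^*}\,d\Pi=N\Gamma(s)+O(\omega).
\end{equation}

Split the blocks into two classes. The set where both classes are hit has $\Pi_0$-measure zero, and so it has $\Pi$-measure $O(\omega)$ by (\ref{transfer}). Averaging over a uniformly random split shows that the set where at least two blocks are hit has $\Pi$-measure $O(\omega)$. Pointwise,
\[
W^*\le\sum_{k=1}^NW_k\,1\{\text{no block other than $k$ is hit}\}+1\{\text{at least two blocks are hit}\}.
\]
Average over the random choices. They are independent between blocks, and $\overline W_k\ge0$ by (\ref{positive}). So the average of the $k$-th summand is at most $\overline W_k$. Integrating with respect to $\Pi$ and using (\ref{single}) and (\ref{union}), we arrive at
\begin{equation}\label{key}
N\Gamma(s)\le N^{1-\bar\alpha}\{\Gamma(0)+C\omega\}+C\omega .
\end{equation}

{\it Step 5: part i).} Take $N=\lfloor\exp\min\{w^2,(c_0/\bar\epsilon)^{2/3}\}\rfloor$ and $\eta=s^{-1/2}$. Then (\ref{range}) holds if $d_0$ is large and $\epsilon_1$ is small, and $\bar\epsilon\sqrt s\ge cr$.

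If $\omega s>1$, then $\omega>1/s\ge\bar\epsilon\sqrt s/c_0$. Otherwise $N^{1-\bar\alpha}\le1+C\omega s$, and (\ref{key}) together with Lemma \ref{lem3} gives
\[
c\,\bar\epsilon\sqrt s=c\,\bar\epsilon\,\eta s\le C\omega(1+s\eta^2)=2C\omega .
\]
In both cases $\omega\ge cr$, which proves i).

In the setting of Remark \ref{remshape} we may take $\bar\alpha=1$, $\eta=\eta_0$ and $N=\lfloor\exp(c_0\eta_0/\bar\epsilon)\rfloor$. Then (\ref{range}) holds for large $n$, and (\ref{key}) gives $\omega\ge c\,\bar\epsilon\,\eta_0s\ge c$.
\end{proof}

\subsection{Fixed dimension}

\begin{proof}[Proof of Theorem \ref{th3}]
Fix $x>0$. Let $n\bar\Phi(u_j)=x_j$ and $b=\sqrt{2\tau}$. We first show that
\begin{equation}\label{fixed}
n\P(Z_j>u_j\text{ for some }j)-l_\Lambda(x)\to0
\end{equation}
uniformly in $R$, where $Z\sim N(0,R)$ and $\Lambda=\tau(\mathbf 1\mathbf 1^T-R)$. This uses the classical conditioning argument; compare H\"usler and Reiss (1989) and Kabluchko (2011). By passing to subsequences, it suffices to treat a sequence of matrices along which every $\Lambda_{jk}$ converges in $[0,\infty]$.

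Splitting according to the first exceedance, the first term in (\ref{fixed}) equals
\[
\sum_jx_j\P\big(b(Z_k-u_k)\le0\text{ for all }k<j\mid Z_j>u_j\big).
\]
Split $l_\Lambda(x)=\int_0^\infty\P(\max_jx_je^{bZ_j-b^2/2}>v)\,dv$ in the same way, and tilt the $j$-th term by $e^{bZ_j-b^2/2}$. This gives
\[
l_\Lambda(x)=\sum_jx_j\P\big(b(Z_k-Z_j)+\mathcal E+\log(x_k/x_j)-2\Lambda_{jk}\le0\text{ for all }k<j\big),
\]
where $\mathcal E$ is an independent standard exponential variable. Now write
\[
b(Z_k-u_k)=b(Z_k-\rho_{jk}Z_j)+\rho_{jk}b(Z_j-u_j)+b(u_j-u_k)-(1-\rho_{jk})bu_j .
\]
The first terms, as $k$ varies, are jointly independent of $Z_j$ and have variances at most $4\Lambda_{jk}$. Given $Z_j>u_j$, the variable $b(Z_j-u_j)$ converges in law to $\mathcal E$. Also $b(u_j-u_k)\to\log(x_k/x_j)$ and $(1-\rho_{jk})bu_j=2\Lambda_{jk}(1+o(1))$.

In both sums, the variables with $\Lambda_{jk}\to\infty$ tend to $-\infty$ in probability. The others have the same joint limit law, because $b(1-\rho_{jk})\to0$ for them. The margins of that law have no atoms, owing to $\mathcal E$. This proves (\ref{fixed}), and hence
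\begin{equation}\label{fixed2}
-\log G_n(-x)=\int l_\Lambda(x)\,\mu_n(d\Lambda)+o(1).
\end{equation}
Part ii) follows, since $l_\Lambda(x)$ is bounded and continuous in $\Lambda\in\mathcal D$.

The integral in (\ref{fixed2}) equals $\int\max_jx_jv_j\,\Sigma_n(dv)$, where the spectral measure $\Sigma_n$ has mass $d$ on the unit simplex. A tail dependence function determines its spectral measure (Resnick (1987), Chapter 5). By compactness, $G_n$ therefore converges if and only if $\Sigma_n$ does. For a probability vector $a$ with support $B$, the normal moment generating function gives
\begin{equation}\label{moments}
\int\prod_{j\in B}v_j^{a_j}\,\Sigma_n(dv)=\int e^{-a^T\Lambda a}\,\mu_n(d\Lambda).
\end{equation}

The integrands on the left are continuous. So i) follows once we know that their integrals determine a finite measure $\Sigma$ on the simplex. Use downward induction on $|B|$. If $\Sigma$ is known on the open faces whose supports strictly contain $B$, then the integrals over the open face with support $B$ are known. Fix $k\in B$. These integrals give, on an open set, the Laplace transform of the image of $v_k\Sigma(dv)$ under $v\mapsto(\log(v_j/v_k))_{j\in B\setminus\{k\}}$. They thus determine $\Sigma$ on that face. This proves i).

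Let $d\ge3$. The $d(d-1)/2$ polynomials $s_{jk}(a)=2a_ja_k$, $j<k$, depend on only $d-1$ free variables. So some nonzero real polynomial $P$ satisfies $P(s(a))=0$ for all probability vectors $a$. Take a nonzero smooth function $\varphi\ge0$ with compact support in $\mathcal D_0$, and put $\psi=P(\partial)\varphi$. Integration by parts gives
\[
\int e^{-\sum_{j<k}s_{jk}\Lambda_{jk}}\psi(\Lambda)\,d\Lambda=P(s)\int e^{-\sum_{j<k}s_{jk}\Lambda_{jk}}\varphi(\Lambda)\,d\Lambda .
\]
Thus $\psi\ne0$, while $\int e^{-a^T\Lambda a}\psi(\Lambda)\,d\Lambda=0$ for every probability vector $a$. Taking $a=(1,0,\dots,0)$ shows that $\int\psi=0$. Let $\mu_\pm$ have densities proportional to the positive and negative parts of $\psi$. By (\ref{moments}) and the uniqueness just proved, $G_{\mu_+}=G_{\mu_-}$.

Finally, $\mathbf 1\mathbf 1^T-\Lambda/\tau$ is a correlation matrix for large $n$, uniformly for $\Lambda$ in a compact subset of $\mathcal D_0$. We can therefore choose an array with $\mu_n\to\mu_+$ along even $n$ and $\mu_n\to\mu_-$ along odd $n$. By ii), $G_n$ converges for this array.
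\end{proof}

\end{document}
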